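# Blind inversion of resampling-induced spectral distortion: the eigenvalues determine the offspring counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling turns the population spectrum $H$ of a high-dimensional particle ensemble into a free multiplicative convolution $H\boxtimes\mathcal T_c(\nu)$, where $\nu$ is the law of the offspring counts. Existing inversions take $\nu$ from the weights or the counts. We ask whether this side information is needed, and show that it is not. First, the observed law determines both $H$ and $\nu$, and even separates any number of unknown distortion factors, once the tail of $H$, scaled to mean one, is at most $\exp(-\kappa x\log x)$ for some $\kappa>1/c$. Nothing else is assumed about $H$, and the threshold is sharp. Second, the upper spectrum splits into a ladder of clusters, one for each large count, and the Coulomb force on each cluster obeys a sum rule in which the population does not appear. Third, for Gaussian ensembles with bounded unknown covariance, the sum rule recovers the whole offspring histogram from the eigenvalues up to $O_p(1)$ particles. Under multinomial resampling the weights themselves predict that histogram only to order $\sqrt N$.

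## 1 Introduction

A resampled ensemble carries a record of its own resampling. For $N$ particles in dimension $d$ with $d/N\to c$, Song and Lam [2] showed that the spectrum of the second-moment matrix converges to
$$\mu=H\boxtimes\mathcal T_c(\nu).$$
Song et al. [1] recover $H$ by computing $\nu$ from the importance weights and dividing out the second factor. They also observe that the weights alone cannot determine the spectrum. We ask the converse question: does the spectrum alone determine what the resampling did?

One would expect not, since a single law is observed and two are unknown. For the weighted ensemble before resampling this expectation is correct. Resampling changes the answer, because it replaces the weights by integers and gives them a Poisson tail. The inverse transform of such a law has infinitely many branch points, at distances from the real axis set by that tail. A population with a lighter tail cannot hide them.

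The effect is also quantitative. Recovering $H$ remains ill-posed, but the realized count law can be recovered at rate $1/N$. A stored covariance matrix is therefore enough, asymptotically, to reconstruct the distortion that produced it.

### 1.1 Earlier work and what it leaves open

*Deconvolution with a known factor.* Spectrum estimation [4, 5] and free deconvolution [6, 7] assume that one factor is given, as does [1]. We borrow the use of contour integrals around eigenvalue clusters from Mestre [5]. Continuation of inverse transforms on a Riemann surface appears in [7].

*Blind deconvolution and factorization.* Hayase [8] proves identifiability for parametric compound Wishart and signal-plus-noise models. The closest work is Ying's [9], which gives a numerical method when each factor is sparse and lies in a known one-parameter family, and notes that the general problem is ill-posed. The arithmetic of free convolution [10, 11] provides factorizations and criteria for indecomposability. We know of no earlier uniqueness theorem with an unrestricted light-tailed factor or an unknown number of factors. Our monodromy argument is in the tradition of Ritt [12].

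*Clusters in separable covariance models.* Exact separation is due to Bai and Silverstein [13]. For separable models with bounded factors, gaps are studied in [14, 15] and finitely many spikes in [16, 17]. Here the counts are unbounded and the number of clusters diverges. Whether the resampled spectrum can have several components is left open in [2].

Our results fall into three parts.

1. **Identification with a sharp threshold.** The population and any number of distortion factors are determined by their product (Theorem 1). This fails at the threshold, for bounded counts, and without resampling (Proposition 1).
2. **A ladder and a sum rule.** Each large count produces its own cluster (Theorem 2), and the force on that cluster depends only on the counts (Theorem 3).
3. **Recovery up to a bounded number of particles.** A linear system converts these forces into the full histogram (Theorem 4), more accurately than any function of the weights can (Proposition 2).

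Section 2 fixes the model, Section 3 treats identification, and Section 4 treats finite ensembles. The longer proofs follow the references.

## 2 The forward model and the count laws

### 2.1 Notation

We write $m_j(\eta)$ for the moments of a law $\eta$, and $\mathrm{MP}(y)$ for the Marchenko–Pastur law with mean one and ratio $y$. The Stieltjes transform $m(z)=\int(x-z)^{-1}\mathcal T_c(\eta)(dx)$ solves
$$z=-\frac1m+\int\frac{x}{1+cxm}\,\eta(dx).\tag{1}$$
Equivalently, $c\,\mathcal T_c(\eta)+(1-c)\delta_0$ is the dilation by $c$ of $\eta\boxtimes\mathrm{MP}(1/c)$ [2].

We use three facts from [3] about $\boxtimes$ on arbitrary laws on $[0,\infty)$. It is jointly weakly continuous, it multiplies S-transforms, and convolution with a fixed law does not increase Kolmogorov distance.

### 2.2 Count laws and tails

A *count law* is a law $\nu$ on $\mathbb Z_{\ge0}$ with mean one and finite second moment. It is of *Poisson type* if
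$$\nu(k)\ge\exp\{-(1+o(1))\,k\log k\}\qquad(k\to\infty).$$
The multinomial limit $\mathrm{MixPoi}(\rho)$ is of Poisson type for every mean-one weight law $\rho$ with finite variance. So is the residual limit $\mathcal L(K+\mathrm{Poi}(U))$ of [1] whenever $\mathbb EU>0$. In both cases one restricts the mixture to Poisson parameters in a compact subset of $(0,\infty)$.

For a law $H$ on $[0,\infty)$ with $0<m_1(H)<\infty$, define the tail index
$$\tau(H)=\liminf_{x\to\infty}\frac{-\log H\big((m_1(H)x,\infty)\big)}{x\log x}.$$
Compactly supported laws have $\tau=\infty$.

### 2.3 Assumptions for finite ensembles

Let $X=[x_1,\dots,x_N]=\Sigma^{1/2}Z$, $D=\operatorname{diag}(n_1,\dots,n_N)$ and $S=N^{-1}XDX^\top$. Put $\nu_N=N^{-1}\sum_i\delta_{n_i}$.

**(G1)** $d/N\to c\in(0,\infty)$.

**(G2)** $\|\Sigma\|\le b$, and the spectral law of $\Sigma$ converges to $H\ne\delta_0$.

**(G3)** $Z$ has independent standard Gaussian entries.

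**(G4)** The counts are nonnegative integers with sum $N$, independent of $Z$.

**(C)** For a count law $\nu$, we have $\nu_N\Rightarrow\nu$ and $m_2(\nu_N)\to m_2(\nu)$ in probability.

Under the weight assumptions of [1], both resampling schemes satisfy (C) [1, Theorem 1]. The spectral law $\mu_S$ converges in probability to $H\boxtimes\mathcal T_c(\nu)$ [1, Theorems 2 and 3].

## 3 Identification without the weights

### 3.1 The tail threshold

**Theorem 1 (Blind identifiability).** *Let $c>0$ and $\tau(H),\tau(H')>1/c$. Let $r,r'\ge0$, let all $\nu_j,\nu_j'$ be count laws of Poisson type, and let all $c_j,c_j'\ge c$. If*
$$H\boxtimes\mathcal T_{c_1}(\nu_1)\boxtimes\cdots\boxtimes\mathcal T_{c_r}(\nu_r)=H'\boxtimes\mathcal T_{c'_1}(\nu'_1)\boxtimes\cdots\boxtimes\mathcal T_{c'_{r'}}(\nu'_{r'}),$$
*then $H=H'$, $r=r'$, and the pairs $(c_j,\nu_j)$ and $(c_j',\nu_j')$ agree up to order.*

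*Proof.* Sections S-A to S-C.

The proof uses no gap in any spectrum, and $H$ may have a density supported on the whole half-line. Under multinomial resampling the weight laws are identified as well, because the generating function of $\mathrm{MixPoi}(\rho)$ gives the Laplace transform of $\rho$.

**Proposition 1 (Sharpness).** *For every $c>0$, the map $(H,\nu)\mapsto H\boxtimes\mathcal T_c(\nu)$ is not injective in each of the following settings:*

*(i) $\tau(H)=1/c$ and $\nu$ is mixed Poisson;*

*(ii) $H$ is compactly supported and $\nu$ is a bounded count law;*

*(iii) $H$ is compactly supported and $\nu$ is replaced by a weight law $\rho$, as for the ensemble before resampling.*

*Proof.* For $\nu\ne\nu'$, the pairs $(\mathcal T_c(\nu'),\nu)$ and $(\mathcal T_c(\nu),\nu')$ have the same image. Bounded $\nu,\nu'$ give (ii).

For (i), take mixed Poisson laws with bounded mixing laws, so that $\log\nu((k,\infty))\sim-k\log k$. Corollary 2 below, with $\Sigma=I$, gives $\tau(\mathcal T_c(\nu))=\tau(\mathcal T_c(\nu'))=1/c$.

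For (iii), the S-transforms are $\mathsf S_{\mathcal T_c(\rho)}(s)=\mathsf S_\rho(cs)/(1+cs)$ and $\mathsf S_{\mathrm{MP}(y)}(s)=1/(1+ys)$. Hence, for every $H$ and $\rho$,
$$\big(H\boxtimes\mathrm{MP}(c)\big)\boxtimes\mathcal T_c(\rho)=H\boxtimes\mathcal T_c\big(\rho\boxtimes\mathrm{MP}(1)\big).\qquad\square$$

The two models in the last display have the same limiting spectrum before resampling. By Theorem 1 their limiting spectra differ after one multinomial step. In this sense resampling creates identifiability.

### 3.2 A blind estimator and its consistency

Let $\mathcal K$ be a weakly compact set of pairs $(G,\eta)$, with $G\neq\delta_0$ supported in $[0,b]$ and $\eta$ of Poisson type. An example is
$$\mathcal P([a,b])\times\{\mathrm{MixPoi}(\rho):m_1(\rho)=1,\ m_2(\rho)\le B\},\qquad a>0.$$
Let $(\widetilde H,\widetilde\nu)$ minimize the bounded-Lipschitz distance between $\mu_S$ and $G\boxtimes\mathcal T_{d/N}(\eta)$ over $\mathcal K$.

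**Corollary 1 (Consistency).** *Assume (G1)–(G4), (C) and $(H,\nu)\in\mathcal K$. Then $(\widetilde H,\widetilde\nu)\to(H,\nu)$ weakly in probability. Moreover, the mismatch residual of [1, Theorem 5] has a positive limit whenever it is computed with a Poisson-type law $\nu'\ne\nu$.*

*Proof.* The forward map is jointly continuous in $(c,G,\eta)$. Along a subsequence on which $\mu_S$ converges almost surely, every limit point of the minimizers has image $H\boxtimes\mathcal T_c(\nu)$. By Theorem 1 it equals $(H,\nu)$. Theorem 1 also shows that the compact set $\{G\boxtimes\mathcal T_c(\nu'):G\in\mathcal P([a,b])\}$ misses $H\boxtimes\mathcal T_c(\nu)$. The limiting residual is the distance to this set. $\square$

## 4 Recovery of the offspring histogram

This section assumes (G1)–(G4) and (C). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, and $n_{(1)}\ge n_{(2)}\ge\cdots$ the ordered counts. Put
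$$\Delta=\frac{\operatorname{tr}\Sigma}{N},\qquad\beta=\frac{\operatorname{tr}\Sigma^2}{\operatorname{tr}\Sigma}.$$
These converge to $\Delta_\infty=c\,m_1(H)$ and $\beta_\infty=m_2(H)/m_1(H)$. The thresholds below may depend on $(c,b,H,\nu)$ but not on $N$.

### 4.1 The ladder of clusters

**Theorem 2 (One cluster per count).** *For each $\varepsilon\in(0,\frac12)$ there is an integer $k_\varepsilon$ such that, with probability tending to one,*
$$|\lambda_j-\Delta n_{(j)}-\beta|\le\varepsilon\Delta\quad\text{for all }j\text{ with }n_{(j)}\ge k_\varepsilon,$$
*and all other eigenvalues are at most $\Delta(k_\varepsilon-1+\varepsilon)+\beta$.*

*Proof.* Section S-D.

Passing to the weak limit answers the question in [2].

**Corollary 2 (Components of the limit).** *For $k\ge k_\varepsilon$, the law $H\boxtimes\mathcal T_c(\nu)$ gives mass $\nu(k)/c$ to the interval $|x-\Delta_\infty k-\beta_\infty|\le\varepsilon\Delta_\infty$. It has no mass between consecutive intervals. Under multinomial resampling its support therefore always has infinitely many components.*

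### 4.2 A sum rule free of the population

Small counts are in general merged in the bulk and cannot be read off by counting. They still act on the clusters above them. Let
$$I_k=\{j:|\lambda_j-\Delta k-\beta|<\Delta/2\},\qquad P_k=\frac1{N^2}\sum_{i\in I_k}\sum_{j\notin I_k}\frac{\lambda_j}{\lambda_i-\lambda_j}.$$
We call $P_k$ the force on the $k$th cluster.

**Theorem 3 (Sum rule).** *For every sufficiently large fixed $k$,*
$$P_k=\nu_N(k)\sum_{l\ne k}\frac{l\,\nu_N(l)}{k-l}+O_p(N^{-1}).\tag{2}$$

*Proof.* Section S-E.

The main term is the same double sum computed from the counts. The population moves and broadens the clusters but leaves the force unchanged.

### 4.3 The estimator and its error

Fix an integer $K\ge2$.

1. Put $\widehat\Delta=N^{-1}\sum_j\lambda_j$ and $\widehat\beta=m_2(\widetilde H)/m_1(\widetilde H)$. Label $\lambda_j$ by the integer nearest to $(\lambda_j-\widehat\beta)/\widehat\Delta$.
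2. For $k\ge K$, let $N\widehat\nu(k)$ be the number of eigenvalues labelled $k$. Define $\widehat P_k$ as $P_k$, with these eigenvalues as the cluster.
3. Obtain $\widehat\nu(1),\dots,\widehat\nu(K-1)$ from the linear equations
$$\widehat\nu(k)\sum_{l\ne k}\frac{l\,\widehat\nu(l)}{k-l}=\widehat P_k,\qquad k=K,\dots,2K-2,\tag{3}$$
setting them to zero if the system is singular. Put $\widehat\nu(0)=1-\sum_{k\ge1}\widehat\nu(k)$.

**Theorem 4 (Recovery up to boundedly many particles).** *Suppose $(H,\nu)\in\mathcal K$. For every sufficiently large fixed $K$,*
$$\sum_{k\ge0}\Big|N\widehat\nu(k)-\#\{i:n_i=k\}\Big|=O_p(1).\tag{4}$$
*With probability tending to one, all terms with $k\ge K$ vanish. The bound (4) also holds when the estimator is computed from the centered ensemble covariance.*

**Proposition 2 (The weights are less informative).** *Under multinomial resampling, suppose the empirical law of the $Nw_i$ converges in probability to a mean-one law. There is a constant $C$ such that, for all functions $\psi_N$ of the weights and all $\varepsilon>0$,*
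$$\limsup_N\mathbb P\Big(\big|\psi_N(w)-\#\{i:n_i=1\}\big|\le\varepsilon\sqrt N\Big)\le C\varepsilon.$$

*Proofs.* Section S-F.

**Remark 1 (Use in the inversion).** Replace $\widehat\nu$ by a nearest probability law in $\ell^1$. By Section 2.1, the Kolmogorov distance between $G\boxtimes\mathcal T_{d/N}(\widehat\nu)$ and $G\boxtimes\mathcal T_{d/N}(\nu_N)$ is $O_p(1/N)$, uniformly in $G$. The eigenvalues thus reproduce, to this order, the forward map that [1] builds from the realized counts.

## 5 Limitations and conclusion

1. **Model.** Theorems 2–4 assume Gaussian entries, exogenous counts, bounded covariance and one resampling step. Theorem 1 concerns the product form itself and does not assert that a particular multi-step filter produces it.
2. **Constants.** The constant in (4) involves $1/\nu(k)$ for $K\le k\le2K-2$ and the inverse of a Cauchy matrix, so it can be very large. We give no data-driven choice of $K$ and report no simulations.
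3. **What is not proved.** No rate is claimed for $H$. We do not know whether the small counts can be recovered exactly.

Within these limits, the inverse problem of [1] needs no side information. The limiting spectrum identifies the population and the distortion together, and a single finite spectrum gives the offspring histogram up to a bounded error.

## References

[1] D. Song, C.-K. Lam, K. Li, H. Yu, X. Li, H. Lin. Certifiable inversion of resampling-induced spectral distortion in high-dimensional particle filters. arXiv:2610.23448.

[2] D. Song, C.-K. Lam. Spectral costs of multinomial and residual resampling in high-dimensional particle ensembles: a free-probability analysis. arXiv:2610.16680.

[3] H. Bercovici, D. Voiculescu. Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* 42 (1993).

[4] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36 (2008).

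[5] X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54 (2008).

[6] O. Arizmendi, P. Tarrago, C. Vargas. Subordination methods for free deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020).

[7] R. Chhaibi, F. Gamboa, S. Kammoun, M. Velasco. Estimation of large covariance matrices via free deconvolution: computational and statistical aspects. arXiv:2305.05646.

[8] T. Hayase. Identifiability of parametric random matrix models. arXiv:1812.10678.

[9] L. Ying. Blind free deconvolution over one-parameter sparse families via eigenmatrix. arXiv:2501.10660.

[10] G. Chistyakov, F. Götze. The arithmetic of distributions in free probability theory. arXiv:math/0508245.

[11] H. Bercovici, J.-C. Wang. On freely indecomposable measures. arXiv:0710.1295.

[12] J. F. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.* 23 (1922).

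[13] Z. D. Bai, J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27 (1999).

[14] D. Paul, J. W. Silverstein. No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. *J. Multivariate Anal.* 100 (2009).

[15] R. Couillet, W. Hachem. Analysis of the limiting spectral measure of large random matrices of the separable covariance type. arXiv:1310.8094.

[16] X. Ding, F. Yang. Spiked separable covariance matrices and principal components. *Ann. Statist.* 49 (2021).

[17] Z. Wang, B. Qin. Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872.

[18] H. Maassen. Addition of freely independent random variables. *J. Funct. Anal.* 106 (1992).

[19] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46 (1997).

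[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, L. Pastur. A new approach for mutual information analysis of large dimensional multi-antenna channels. *IEEE Trans. Inform. Theory* 54 (2008).

[22] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6 (1961).

# Supplementary material: detailed proofs

## S-A. Transforms and the population factor

For a law $\eta$ on $[0,\infty)$ with finite positive mean, put
$$F_\eta(u)=\Big(\int\frac{x}{u-x}\,\eta(dx)\Big)^{-1}.$$
This function increases on $(-\infty,0)$. Its inverse $U_\eta$ is defined on a negative ray, determines $\eta$, and satisfies $U_\eta(t)/t\to m_1(\eta)$ as $t\to-\infty$. The definition of the S-transform reads $\mathsf S_\eta(1/t)=(1+t)/U_\eta(t)$.

To a pair $(c,\nu)$, which we call a *channel*, associate
$$g(v)=\sum_{k\ge1}\frac{k\nu(k)}{v-ck},\qquad\Phi=1/g.$$
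Let $V$ be the inverse of $\Phi$ on the negative axis, so that $V(t)/t\to1$. Substituting $v=-1/m(z)$ in (1) gives $F_{\mathcal T_c(\nu)}(z)=\Phi(v)$ and $z=v(1+g(v))$. Hence $\mathsf S_{\mathcal T_c(\nu)}(1/t)=t/V(t)$. The product $\mu$ on the left in Theorem 1 therefore satisfies
$$U_\mu(t)=U_H(t)\prod_{j=1}^r\frac{V_j(t)}t\tag{S1}$$
on a negative ray.

For $\kappa>0$ and $L\ge2$, define
$$\Omega_L=\{t:\ |t|>L,\ \ |t|^{-\kappa|t|/2}<\arg t\le\pi\}.$$

**Lemma S1.** *If $m_1(H)=1$ and $\tau(H)>\kappa$, then for large $L$ the function $U_H$ extends to a zero-free holomorphic function on an open set containing $\Omega_L$.*

*Proof.* The function $F=F_H$ is the reciprocal Cauchy transform of the probability law $sH(ds)$, which has finite variance. By [18],
$$F(u)=u-a+h(u),\qquad h(u)=\int\frac{\varsigma(ds)}{s-u},$$
with $a$ real and $\varsigma$ a finite positive measure. Since $F$ is real and analytic on the negative axis, $\varsigma$ lives on $[0,\infty)$.

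Put $q(u)=\int|s-u|^{-2}\varsigma(ds)$. Cauchy–Schwarz gives $|h(u)-h(u')|\le|u-u'|\sqrt{q(u)q(u')}$. As in [19], $F$ is therefore injective on the open set $\mathcal D=\{u\notin[0,\infty):q(u)<1\}$. This set contains a negative ray, so it suffices to show that the nonreal points of $\Omega_L$ lie in $F(\mathcal D)$.

For $\operatorname{Im}u>0$, let $\xi=s/(u-s)$ with $s$ distributed as $sH(ds)$. Then
$$1+q(u)=\frac{\operatorname{Im}F(u)}{\operatorname{Im}u}=\frac{\mathbb E|1+\xi|^2}{|1+\mathbb E\xi|^2}.$$
Thus $q(u)\to0$ whenever $\mathbb E|\xi|^2=\int s^3|u-s|^{-2}H(ds)\to0$.

For $t=x+iy\in\Omega_L$ with $y>0$, consider the box
$$B_t=\{u:\ |\operatorname{Re}u-x-a|\le1,\ \ y/2\le\operatorname{Im}u\le y\}.$$
We claim that $\sup_{B_t}\mathbb E|\xi|^2\to0$ as $|t|\to\infty$. If $x\le0$ or $y\ge\sqrt{|t|}$, the distance from $B_t$ to $[0,\infty)$ diverges and the claim follows.

Otherwise $x\sim|t|$ and $y\ge|t|^{-\kappa|t|/2}$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\tau(H)>\kappa$, and split the integral at $(1-\varepsilon)|t|$. The lower part is $O(|t|^{-2})$. The upper part is at most
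$$4|t|^{\kappa|t|}\int_{s>(1-\varepsilon)|t|}s^3H(ds),$$
which tends to zero. This proves the claim.

For large $L$ we now have $q\le\frac12$ and $|h|\le\sqrt{\varsigma(\mathbb R)q}\le1$ on $B_t$. Since $\operatorname{Im}h=q\operatorname{Im}u$, the map $u\mapsto t+a-h(u)$ sends $B_t$ into itself. Brouwer's theorem gives a point $u\in\mathcal D$ with $F(u)=t$. $\square$

## S-B. The branches of a channel

Let $\nu$ be of Poisson type. We have $vg(v)-1=\sum_lcl^2\nu(l)/(v-cl)$. Dominated convergence gives
$$vg(v)=1+\frac{ck^2\nu(k)}{v-ck}+o(1)\qquad(|v|\to\infty),\tag{S2}$$
where $ck$ is a point of $c\mathbb Z_{\ge0}$ nearest to $v$. In particular $\Phi(v)\sim v$ outside the discs $|v-ck|<c/2$, and hence on the circles $|v|=c(k+\frac12)$.

*Real branches.* The function $g$ has one simple zero between any two consecutive poles, and no other zeros. Call them $0<s_1<s_2<\cdots$ and put $s_0=-\infty$. Then $\Phi$ maps each interval $(s_n,s_{n+1})$ onto $\mathbb R$ with positive derivative. Denote the inverse by $V^{[n]}$, so that $V^{[0]}$ extends $V$.

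Since $\operatorname{Im}\Phi(v)$ has the sign of $\operatorname{Im}v$, these branches give all preimages of a real point. Since $\nu$ charges all large integers, $s_{n+1}/s_n\to1$. Therefore
$$V^{[n]}(t)/V^{[n]}(t')\to1\qquad(n\to\infty;\ t,t'\in\mathbb R).\tag{S3}$$

*Lifting.* Fix $T>0$. Outside a bounded set, $\{|\Phi|\le T\}$ lies in discs $|v-ck|<c/2$ on whose boundaries $|g|<1/T$. Each such disc contains one simple pole of $g$. By the argument principle, $g$ takes every value of modulus at least $1/T$ exactly once there. Hence only finitely many critical points satisfy $|\Phi|\le T$. The critical values thus form a closed discrete subset of $\mathbb C$, disjoint from $\mathbb R$.

A lift under $\Phi$ of a path in $\{|t|\le T\}$ cannot cross the large circles above, so it stays bounded. Consequently every path avoiding the critical values lifts uniquely from any preimage of its starting point.

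Fix a closed discrete set $E\subset\mathbb C$ that is disjoint from $\mathbb R$ and contains the critical values. A *route* is a path in $\{\operatorname{Im}t\ge0\}\setminus E$ with real endpoints. Continuation along a route permutes the branch indices $n\ge0$. Real segments act trivially, so routes can be composed.

**Lemma S2.**

*(i) Fix $p$. For large $L$, the upper semicircle from $-L$ to $L$, if it avoids $E$, sends $n$ to $n-1$ for $1\le n\le p$.*

*(ii) Fix $p$. For large $L$, a route in $\{|t|>L\}$ starting on the negative axis sends $0$ either to $0$ or to an index at least $p$.*

*(iii) Suppose $\kappa c>1$. For every large $L$, some route in $\Omega_L$ sends $0$ to a nonzero index.*

*Proof.* (i) Near $s_n$ the function $g$ is univalent and decreasing on the real line. The semicircle therefore lifts to a small arc from the right of $s_n$ to its left.

(ii) Choose $\varrho>s_p$ such that $\Phi$ has no pole on $|v|=\varrho$, and take $L>\max_{|v|=\varrho}|\Phi|$. The lift starts to the left of $-\varrho$ and cannot cross this circle.

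(iii) Choose $\varepsilon\in(0,1)$ with $\kappa c(1-\varepsilon)>1$. Take $L$ with $L^{-\kappa L/2}<\sqrt\varepsilon/2$. We first show that for large $k$, every $t=\Phi(ck+iy)$ with $y>0$ and $|t|>L$ lies in $\Omega_L$.

With $v=ck+iy$,
$$\operatorname{Im}t=|t|^2y\sum_l\frac{l\nu(l)}{|v-cl|^2}.$$
Cauchy–Schwarz bounds this below by $y$. The term $l=k$ bounds it below by $|t|^2\nu(k)/y$. Multiplying the two bounds gives $\arg t\ge\sin\arg t\ge\sqrt{\nu(k)}$.

If $|t|\ge(1-\varepsilon)ck$, then $\sqrt{\nu(k)}>|t|^{-\kappa|t|/2}$ for large $k$, because $\nu$ is of Poisson type. If $|t|<(1-\varepsilon)ck$, then $|v/t|>1/(1-\varepsilon)$. By (S2), $v/t=1-i\vartheta+o(1)$ with $\vartheta>0$, uniformly in $y$. Hence $\vartheta\ge\sqrt\varepsilon$ and $\arg t\ge\sqrt\varepsilon/2$ for large $k$. In both cases $t\in\Omega_L$.

Now fix $L'>L$ such that the circle $|t|=L'$ avoids $E$. Take $k$ large, and then $\varrho$ much larger. In the $v$-plane, start at $-\varrho$ and follow $|v|=\varrho$ clockwise to the line $\operatorname{Re}v=ck$. Descend this line until $|\Phi|$ first equals $L'$, which happens because $\Phi(ck)=0$.

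The image of this path lies in $\Omega_L$. After a small perturbation of the path with its endpoints fixed, the image also avoids $E$. Extend the image counterclockwise along $|t|=L'$ to $-L'$. This gives a route in $\Omega_L$.

The lift of the last arc starts in $|v|\ge ck$. It cannot cross $|v|=c(k-\frac12)$, where $|\Phi|>L'$. For large $k$ it therefore does not end at $V^{[0]}(-L')$. $\square$

## S-C. Proof of Theorem 1

The poles and residues of $g$ determine $(c,\nu)$, so distinct channels have distinct functions $\Phi$. For finitely many channels, let $E$ be the union of their sets of critical values. A route then acts on vectors of branch indices, one coordinate for each channel.

**Lemma S3 (Independence).** *Let $m\ge1$, let $\Phi_1,\dots,\Phi_m$ belong to distinct Poisson-type channels, and let $e_1,\dots,e_m$ be nonzero integers. Then $\prod_iV_i^{e_i}$ is not constant on a negative ray.*

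*Proof.* Take a counterexample with $m$ minimal. Clearly $m\ge2$. Let $\mathcal O$ be the set of index vectors reached from $(0,\dots,0)$ by routes. By analytic continuation, $\prod_i(V_i^{[n_i]})^{e_i}$ is constant for every $n\in\mathcal O$.

*Step 1: each coordinate projection of $\mathcal O$ is finite-to-one.* Suppose infinitely many vectors share one coordinate. Along a subsequence, the coordinates in a nonempty proper subset $J$ are constant and the others tend to infinity. Divide the relation at $t$ by the relation at $t'$ and apply (S3). This shows that $\prod_{i\in J}(V_i^{[n_i]})^{e_i}$ is constant. Continuing backwards along a route to one of these vectors shows that $\prod_{i\in J}V_i^{e_i}$ is constant. This contradicts minimality.

*Step 2: if one coordinate of $n\in\mathcal O$ is zero, all are.* Suppose $n_i=0$ and $n_j=l\ge1$. Given $p>l$, apply the semicircle of Lemma S2(i) $l$ times. Coordinate $j$ becomes $0$.

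In coordinate $i$ the semicircle is a permutation mapping $\{1,\dots,p\}$ onto $\{0,\dots,p-1\}$. It therefore sends every other index to an index at least $p$. After $l$ applications, coordinate $i$ is at least $p-l+1$. Since $p$ is arbitrary, this contradicts Step 1.

*Step 3: the functions $V_j$ differ by constants.* Fix $j$ and $t_0\in\mathbb R$. For $v$ in $A=\mathbb C^+\setminus\Phi_1^{-1}(E)$, join $V_1^{[0]}(t_0)$ to $v$ through $A$. Project this path by $\Phi_1$ and lift it by $\Phi_j$ from $V_j^{[0]}(t_0)$. Call the endpoint $f(v)$.

Two choices of path differ by a route that fixes index $0$ in coordinate $1$. By Step 2 it also fixes index $0$ in coordinate $j$. Hence $f$ is well defined and holomorphic. Exchanging $1$ and $j$ constructs its inverse.

Both maps take values in $\mathbb C^+$, so their isolated singularities are removable. Thus $f$ is an automorphism of $\mathbb C^+$, hence a real Möbius map, and $f\circ V_1=V_j$. Since $V_1(t)\sim V_j(t)\sim t$ as $t\to-\infty$, we get $V_j=V_1+b_j$.

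The constants $b_j$ are distinct because the channels are distinct. Then $\prod_j(v+b_j)^{e_j}$ is not constant, a contradiction. $\square$

*Proof of Theorem 1.* Letting $t\to-\infty$ in (S1) gives $m_1(H)=m_1(H')$. Rescale both means to one, and choose $\kappa$ with $1/c<\kappa<\min\{\tau(H),\tau(H')\}$. Cancelling common channels in (S1) leaves
$$\prod_{i=1}^mV_i(t)^{e_i}=R(t),\qquad R(t):=t^{r-r'}\,\frac{U_{H'}(t)}{U_H(t)},\tag{S4}$$
with distinct channels and nonzero integers $e_i$. If $m=0$, the channels agree, $r=r'$ and $U_H=U_{H'}$, as required.

Suppose $m\ge1$. By Lemma S1, $R$ is single-valued and holomorphic near $\Omega_{L_0}$ for some $L_0$. For each large $L$, apply Lemma S2(iii) to the first channel, and let $n(L)$ be the index vector reached. Continuing (S4) along this route, and then along the real axis, gives
$$\prod_i\big(V_i^{[n_i(L)]}(t)\big)^{e_i}=R(t)$$
on a negative ray that does not depend on $L$.

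By Lemma S2(ii), along a sequence $L\to\infty$ each coordinate is either identically zero or tends to infinity. Let $J$ be the set of coordinates of the first kind. Then $1\notin J$. Taking ratios at two points and using (S3) shows that $R/\prod_{i\in J}V_i^{e_i}$ is constant. By (S4), $\prod_{i\notin J}V_i^{e_i}$ is constant, contrary to Lemma S3. $\square$

## S-D. Proof of Theorem 2

By (G4) and the subsequence principle, we may take the counts to be deterministic and to satisfy (C). This reduction also applies to Theorems 3 and 4, since a sequence is $O_p(1)$ exactly when it is $o_p(a_N)$ for every $a_N\to\infty$.

Put $\zeta_N(x)=\sum_{l>x}l^2\nu_N(l)$. This is nonincreasing in $x$ and converges to $\sum_{l>x}l^2\nu(l)$. In particular $n_{(1)}^2=o(N)$.

We use the following consequence of Bernstein's inequality and a net of the sphere [20, proof of Theorem 4.6.1]. If $A$ is symmetric and $Z'$ is a $d\times p$ standard Gaussian matrix, then with probability at least $1-2e^{-s}$,
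$$\|Z'^\top AZ'-(\operatorname{tr}A)I\|\le C\|A\|\big(\sqrt{d(p+s)}+p+s\big).\tag{S5}$$
Hence, for a constant $M\ge\Delta$ and large $N$, the event
$$\mathcal G=\Big\{\|X^\top X\|\le MN,\ \ \max_i|N^{-1}x_i^\top\Sigma x_i-\Delta\beta|\le N^{-1/4}\Big\}$$
has probability at least $1-e^{-N^{1/3}}$. On $\mathcal G$ we have $N^{-1}D^{1/2}X^\top XD^{1/2}\preceq MD$, so the nonzero eigenvalues satisfy $\lambda_j\le Mn_{(j)}$.

We claim that there are $k_\varepsilon$ and $\eta>0$ such that, for large $N$ and all $u\ge k_\varepsilon-1$ with $\operatorname{dist}(u,\mathbb Z)\ge\varepsilon$,
$$\mathbb P\Big(\mathcal G\cap\big\{\#\{j:\lambda_j>\Delta u+\beta\}\ne\#\{i:n_i>u\}\big\}\Big)\le2e^{-\eta N/u^2}.\tag{S6}$$

*Step 1 (Schur complement).* Put $z=\Delta u+\beta$ and $B=\{i:n_i>z/(2M)\}$. For large $u$, the set $B$ contains every $i$ with $n_i>u$. Let $S_0=N^{-1}\sum_{i\notin B}n_ix_ix_i^\top$. On $\mathcal G$ we have $\|S_0\|\le z/2$. The number of eigenvalues of $S$ above $z$ is then the number of positive eigenvalues of
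$$\Gamma-D_B^{-1},\qquad\Gamma=N^{-1}X_B^\top(z-S_0)^{-1}X_B.$$

*Step 2 (the conditional mean).* Given $S_0$, the mean of $\Gamma$ is $\alpha_0I$, where $\alpha_0=N^{-1}\operatorname{tr}\Sigma(z-S_0)^{-1}$. Expand
$$(z-S_0)^{-1}=z^{-1}+z^{-2}S_0+z^{-2}S_0^2(z-S_0)^{-1}.$$
On $\mathcal G$ we have $N^{-1}\operatorname{tr}S_0^2\le M^2m_2(\nu_N)$. Since $N^{-1}\sum_{i\in B}n_i=O(1/z)$, we also have $N^{-1}\operatorname{tr}\Sigma S_0=\Delta\beta+O(z^{-1}+N^{-1/4})$. Comparing with $1/u=\Delta/z+\Delta\beta/z^2+O(z^{-3})$ gives
$$\alpha_0=u^{-1}+O(u^{-3}+N^{-1/4}u^{-2}).$$

*Step 3 (fluctuations).* We have $|B|\le4M^2N\zeta_N(z/2M)/z^2$. Apply (S5) conditionally on $S_0$, with $s=\eta N/u^2$. On $\mathcal G$, outside an event of probability $2e^{-s}$,
$$\|\Gamma-\alpha_0I\|\le Cu^{-2}\sqrt{\zeta_N(z/2M)+\eta}.$$
For $\eta$ small and $k_\varepsilon,N$ large, it follows that $\|\Gamma-u^{-1}I\|<\varepsilon/(2u^2)$. On the other hand, $|u^{-1}-n^{-1}|\ge\varepsilon/(2u^2)$ for every positive integer $n$. Weyl's inequality proves (S6).

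Apply (S6) at $u=k_\varepsilon-1+\varepsilon$, and at $u=k\pm\varepsilon$ for each $k\ge k_\varepsilon$ that occurs as a count. The total failure probability is at most
$$o(1)+C\sum_{k\text{ occurring}}\frac{k^4}{N^2}\le o(1)+C\,\frac{n_{(1)}^2}{N}\,m_2(\nu_N)\to0.$$
The resulting equalities of counts are the assertion of the theorem. $\square$

## S-E. Proof of Theorem 3

We use Gaussian integration by parts and the Poincaré inequality, as in [21]. We may take $\Sigma=\operatorname{diag}(\sigma_a)$. The matrix $Y=N^{-1/2}XD^{1/2}$ then has independent entries with variances $\sigma_an_i/N$. Put
$$Q=(z-YY^\top)^{-1},\qquad\widetilde Q=(z-Y^\top Y)^{-1},$$
$$\Psi(z)=\frac1N\sum_j\frac{\lambda_j}{z-\lambda_j},\qquad g_N(u)=\frac1N\sum_i\frac{n_i}{u-n_i}.$$
Let $\mathcal A$ be the annulus $\frac38<|(z-\beta)/\Delta-k|<\frac58$, and let $\gamma$ be its middle circle. Estimates below are uniform on $\mathcal A$, and constants in $O(1)$ and $O(1/N)$ may depend on $k$. We write $o_k(1)$ for terms that vanish when first $N\to\infty$ and then $k\to\infty$.

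*Step 1 (localization).* Apply (S6) with $\varepsilon=\frac18$ at $u=k\pm\frac18$ and $u=k\pm\frac78$. Outside an event of probability $O(e^{-N^{1/3}})$, we have $|I_k|=N\nu_N(k)$ and the spectrum is at distance at least $\Delta/4$ from $\mathcal A$.

Let $\chi(Y)$ equal $1$ when this distance is at least $\Delta/4$, equal $0$ when it is at most $\Delta/8$, and be linear in between. Singular values are Lipschitz in $Y$, so $\chi$ is $O(1)$-Lipschitz. Write $\langle f\rangle=\mathbb E[\chi f]/\mathbb E\chi$.

On $\{\chi>0\}$ the norms of $Q$, $\widetilde Q$ and $QY$ are $O(1)$, so their averages are holomorphic on $\mathcal A$. Terms containing $\nabla\chi$ are supported on the exceptional event and are smaller than any power of $N$.

For a bounded deterministic diagonal matrix $A$, the gradient of $\operatorname{tr}AQ$ in $Y$ is $2QAQY$. Since $\operatorname{tr}D=N$,
$$\sum_{a,i}\frac{\sigma_an_i}N|(QAQY)_{ai}|^2\le b\,\|QAQY\|^2=O(1).$$
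The Poincaré inequality applied to $\chi\operatorname{tr}AQ$ gives
$$\big\langle|\operatorname{tr}AQ-\langle\operatorname{tr}AQ\rangle|\big\rangle=O(1).\tag{S7}$$

*Step 2 (approximate equations).* Put
$$\alpha=\langle N^{-1}\operatorname{tr}\Sigma Q\rangle,\qquad y=\langle N^{-1}\operatorname{tr}D\widetilde Q\rangle.$$
Integration by parts and the identity $I+Y^\top QY=z\widetilde Q$ give
$$\langle Y_{ai}(QY)_{ai}\rangle=\frac{\sigma_an_i}N\Big(\big\langle zQ_{aa}\widetilde Q_{ii}+(QY)_{ai}^2\big\rangle+O(N^{-3})\Big).\tag{S8}$$
Sum over $a$. Using (S7), the boundedness of $\widetilde Q_{ii}$, and $\sum_a|(QY)_{ai}|^2=O(1)$, we obtain
$$(1-n_i\alpha)\langle z\widetilde Q_{ii}\rangle=1+O(n_i/N).$$
The right side tends to one uniformly in $i$, so $|1-n_i\alpha|$ is bounded below. Since $\Psi=N^{-1}\sum_i(z\widetilde Q_{ii}-1)$,
$$\langle\Psi\rangle=\frac1N\sum_i\frac{n_i\alpha}{1-n_i\alpha}+O(1/N).\tag{S9}$$

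Next multiply (S8) by $A_{aa}/N$ and sum over both indices. The variable $N^{-1}\operatorname{tr}D\widetilde Q$ is bounded, so (S7) gives
$$\frac1N\sum_aA_{aa}\big[(1-\sigma_ay)\langle zQ_{aa}\rangle-1\big]=O(1/N).\tag{S10}$$
With $A=I$ this reads $\langle\Psi\rangle=z\alpha y+O(1/N)$.

*Step 3 (large $k$).* We have
$$z\Psi=\frac{\operatorname{tr}S}N+\frac1N\sum_j\frac{\lambda_j^2}{z-\lambda_j},\qquad\Big|\frac zN\operatorname{tr}\Sigma Q-\Delta\Big|\le\frac bN\sum_j\frac{\lambda_j}{|z-\lambda_j|}.$$
On $\mathcal G\cap\{\chi>0\}$, split the sums at $\lambda_j=|z|/2$ and use $\lambda_j\le Mn_{(j)}$. Both normalized sums are at most $C/|z|+C\zeta_N(|z|/2M)$ in modulus, with $C$ independent of $k$. Hence $z\langle\Psi\rangle$ and $z\alpha$ both equal $\Delta+o_k(1)$. It follows that $zy=1+o_k(1)$.

Define
$$p(y)=\frac1N\sum_a\frac{\sigma_a}{1-\sigma_ay}=\Delta\big(1+\beta y+O(y^2)\big).$$
This function is holomorphic and bounded away from zero on a disc about the origin that depends on neither $k$ nor $N$. For large $k$ that disc contains $y(\mathcal A)$. Taking $A_{aa}=\sigma_a/(1-\sigma_ay)$ in (S10) gives $z\alpha=p(y)+O(1/N)$. With $u=1/\alpha$, we obtain
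$$z=u\,p(y)\big(1+O(1/N)\big),\qquad\langle\Psi\rangle=g_N(u)+O(1/N)=y\,p(y)+O(1/N).\tag{S11}$$
The first relation and $zy=1+o_k(1)$ give $u=(z-\beta)/\Delta+o_k(1)$. For large $k$, the curve $u(\gamma)$ is therefore homotopic in $\mathbb C\setminus\mathbb Z$ to the circle $|u-k|=\frac12$.

*Step 4 (the population drops out).* By Cauchy's estimate, the first relation in (S11) can be differentiated on $\gamma$:
$$\frac{dz}z=\frac{du}u+\frac{p'(y)}{p(y)}\,dy+O(1/N)\,dz.$$
Multiply by $\langle\Psi\rangle^2$. Use $g_N(u)$ for $\langle\Psi\rangle$ in the first term and $yp(y)$ in the second. This gives
$$\oint_\gamma\langle\Psi\rangle^2\frac{dz}z=\oint_{|u-k|=1/2}g_N(u)^2\frac{du}u+\oint_{y(\gamma)}y^2p(y)p'(y)\,dy+O(1/N).$$
The last integral vanishes by Cauchy's theorem. Since $\Psi=N^{-1}(z\operatorname{tr}Q-d)$, (S7) allows us to replace $\langle\Psi\rangle$ by $\Psi$ at a cost $O_p(1/N)$.

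Finally, split $\Psi=\Psi_{\rm in}+\Psi_{\rm out}$ according to whether $j\in I_k$. In $(2\pi i)^{-1}\oint_\gamma\Psi^2\,dz/z$, the term $\Psi_{\rm out}^2$ contributes zero and the cross term contributes $2P_k$. The term $\Psi_{\rm in}^2$ contributes minus the residue at the origin, which is $-(|I_k|/N)^2$. The same computation for $g_N$ gives
$$2\nu_N(k)\sum_{l\ne k}\frac{l\nu_N(l)}{k-l}-\nu_N(k)^2.$$
The squares cancel with probability tending to one, and (2) follows. $\square$

## S-F. Proofs of Theorem 4 and Proposition 2

*Theorem 4.* The variable $\widehat\Delta$ has mean $\Delta$ and variance $2N^{-4}\operatorname{tr}\Sigma^2\sum_in_i^2=O(N^{-2})$. Corollary 1 gives $\widehat\beta-\beta=o_p(1)$. Since $\lambda_1=o_p(\sqrt N)$,
$$\max_j\Big|\frac{\lambda_j-\widehat\beta}{\widehat\Delta}-\frac{\lambda_j-\beta}\Delta\Big|=o_p(1).$$
Take $K\ge k_{1/8}$ so large that Theorem 3 applies and $\nu(k)>0$ for all $k\ge K$. By Theorem 2, with probability tending to one, $\widehat\nu(k)=\nu_N(k)$ and $\widehat P_k=P_k$ for all $k\ge K$. Subtract (2) from (3) and divide by $\nu_N(k)$:
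$$\sum_{l=1}^{K-1}\frac{l\,(\widehat\nu(l)-\nu_N(l))}{k-l}=O_p(1/N),\qquad k=K,\dots,2K-2.$$
The Cauchy matrix $(1/(k-l))$ is invertible and does not depend on $N$. Hence the errors for $1\le l<K$ are $O_p(1/N)$, and so is the error at $l=0$.

For the centered covariance $S-\bar x\bar x^\top$, where $\bar x=N^{-1}\sum_in_ix_i$, the eigenvalues $\lambda_j^c$ satisfy
$$\lambda_{j+1}\le\lambda_j^c\le\lambda_j,\qquad\sum_j(\lambda_j-\lambda_j^c)=\|\bar x\|^2,\qquad\mathbb E\|\bar x\|^2=\Delta\,m_2(\nu_N).$$
Thus $\widehat\beta$ remains consistent and $\widehat\Delta$ changes by $O_p(1/N)$. Only $O_p(1)$ eigenvalues move by more than $\Delta/8$, so only $O_p(1)$ labels in the range $k\ge K$ change.

By interlacing, each gap of $S$ contains at most one centered eigenvalue. Hence, with probability tending to one, all denominators in $\widehat P_k$ remain at least $\Delta/4$ in modulus. The kernel $x'/(x-x')$ is bounded and Lipschitz when $x$ is bounded and $|x-x'|\ge\Delta/4$. The double sum therefore changes by $O_p(N)$, and $\widehat P_k$ changes by $O_p(1/N)$. The same linear system gives (4). $\square$

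*Proposition 2.* Choose $0<a_-<a_+<\infty$ such that the limiting weight law charges $(a_-,a_+)$. For some $\delta>0$, with probability tending to one we can form $\lfloor\delta N\rfloor$ disjoint pairs of indices with $Nw_i\in(a_-,a_+)$. Condition on the weights.

Each pair has exactly two offspring in total with probability bounded below. Changing one of the $N$ draws changes the number of such pairs by at most two. By the Efron–Stein inequality this number has variance $O(N)$, so it exceeds $\delta'N$ with probability tending to one, for some $\delta'>0$.

Condition also on the pair totals and on all counts outside the pairs with total two. These pairs split independently, each as $(1,1)$ with a probability in $[\delta'',\frac12]$, for some $\delta''>0$. The variable $\#\{i:n_i=1\}$ is a constant plus twice the number of such splits.

By the Kolmogorov–Rogozin inequality [22], a sum of $m$ independent Bernoulli variables with parameters in $[\delta'',\frac12]$ takes any given value with probability $O(m^{-1/2})$. An interval of length $2\varepsilon\sqrt N$ centered at $\psi_N(w)$ therefore has conditional probability at most $C\varepsilon+O(N^{-1/2})$. $\square$
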